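# Polynomial-Time Planning in Bayesian Risk Markov Decision Processes with a Square-Root Optimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon Bayesian risk Markov decision processes (BR-MDPs), where conditional value-at-risk (CVaR) is nested along the sequence of posteriors. The efficient approximation of Lin, Ren and Zhou has no guarantee on its distance from the optimum. We give a polynomial-time policy with such a guarantee. Let $T$ be the horizon, $m$ the number of candidate parameters, and $H$ a bound on the span of the known-parameter value functions. For confidence levels $\alpha\le 2/5$, the optimality gap is $O(\sqrt{HT\log m\log T})$ for every prior and every noise family, and an upper bound on the optimal value with the same accuracy can be computed in randomized quasi-polynomial time. For every $\alpha<1$, we prove a gap of order $\sqrt{HT}$, up to logarithms, for exponential families on a box and for finite families with common support. The exponent $1/2$ in the last result is optimal among polynomial-time algorithms unless SAT has randomized quasi-polynomial algorithms.

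## 1 Introduction

A Markov decision process (MDP) is often driven by noise whose distribution must be learned while decisions are made. The BR-MDP of Lin, Ren and Zhou [1] protects against this uncertainty by applying a risk functional, at each stage, with respect to the current posterior. It admits a dynamic programming equation, but the posterior is part of the state. Enumerating the reachable posteriors takes time exponential in the horizon or in the number of noise values, and a grid of posteriors is exponential in the number of candidate parameters.

For this reason, [1] proposes an $\alpha$-function approximation for the CVaR case. Its main guarantee, Theorem 4.4, states that the approximate value is an upper bound on the optimal value. Controlling the gap is left open. We ask how close to the optimum an efficient algorithm can provably get.

Our algorithm is simple: at stages $0,1,2,4,\dots$ it solves the ordinary MDP at the posterior mode. The difficulty lies in the analysis. Nested CVaR is the expected cost against an adversary who reweights the posterior at every stage and draws the next observation from the reweighted model. No true parameter generates these observations, so posterior consistency does not apply, and the adversary may try to keep the posterior spread out. We show that its ability to do so is limited. The relative entropy between its law and the Bayesian law, whose obvious bound is linear in $T$, is at most logarithmic in $T$ in three regimes.

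Our contributions are threefold. First, we bound the optimality gap of a polynomial-time policy for the nested objective, with no explicit dependence on the numbers of states, actions or noise values (Theorem 4.3). Second, we show that the upper bound of [1] can fail as printed, and for $\alpha\le2/5$ we replace it by a valid bound with a guaranteed gap (Theorem 4.5). Third, we prove computational lower bounds, one of which matches our exponent of $T$ (Theorem 5.1).

## 2 Related Literature

The closest work on solving BR-MDPs is by Lin and Zhou [2]. They treat the discounted problem through lower and upper bounds that converge as a set of posteriors is enlarged; their convergence theorem does not bound the size of this set. Ma, Chen and Xu [3] generalize the model, discretize the hyperparameters of the posterior, and bound the distance to the true-parameter problem. Pariente and Indelman [4] analyze sampled search trees for iterated CVaR in partially observable MDPs. We know of no earlier gap guarantee for the nested objective with running time polynomial in the horizon, the noise alphabet and the number of parameters together.

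Re-solving a problem with a frozen posterior is not new. Shapiro et al. [5] study its convergence, and Wang and Zhou [6] prove regret bounds for a risk-averse version. In these works a fixed true model generates the data. We compare instead with the optimal posterior-dependent policy, under the laws selected by the risk functional.

Several of our tools come from elsewhere. Lemma B.1 adapts the exponential inequality of Zhang [7], and Proposition 4.2(b) is in the spirit of pathwise posterior concentration [8, 9]. Doubling epochs and total-variance arguments are standard in reinforcement learning [10, 11]. Theorem 4.5 uses the weighted-norm Picard iteration for backward stochastic equations [12]. Encoding clauses as hidden states goes back to Papadimitriou and Tsitsiklis [13]. The main new steps are Proposition 4.2(a), Proposition 4.2(c) and the reduction in Theorem 5.1.

## 3 Preliminaries and Problem Formulation

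### 3.1 Preliminaries: CVaR and Hellinger distance

Fix $\alpha\in[0,1)$ and put $\kappa=1/(1-\alpha)$. For $\theta\sim\mu$, CVaR has the two representations [14, 15]
$$
\operatorname{CVaR}_\alpha^\mu(Z)=\min_u\{u+\kappa\,\mathbb E_\mu(Z-u)^+\}=\max_{\nu\le\kappa\mu}\mathbb E_\nu Z, \tag{1}
$$
where $\nu$ ranges over probability distributions.

For distributions $f,g$ on a finite set, let $h^2(f,g)=1-\sum\sqrt{fg}$. We use the following standard facts. The function $h$ is a metric. Its square is jointly convex and subadditive over products. Total variation is at most $\sqrt2\,h$, and $2h^2\le \mathrm{KL}$. Finally [16],
$$
f\le cg\quad\Longrightarrow\quad \mathrm{KL}(f\|g)\le(4+2\log c)\,h^2(f,g). \tag{2}
$$
The letter $C$ denotes absolute constants.

### 3.2 Bayesian risk MDPs

The state, action, noise and parameter sets $\mathcal S,\mathcal A,\Xi,\Theta$ are finite, with $m=|\Theta|$. Continuous parameters are treated in Corollary 4.4. The horizon is $T\ge2$, the initial state is fixed, and $s_{t+1}=g_t(s_t,a_t,\xi_t)$. The costs $\mathcal C_t(s,a,\xi)$ and $\mathcal C_T(s)$ lie in $[0,1]$.

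Under parameter $\theta$ the noise has distribution $f_\theta$. Write $f_\nu=\sum_\theta\nu(\theta)f_\theta$ and $h(\theta,\theta')=h(f_\theta,f_{\theta'})$. Given a prior $\mu_0$, the likelihood and the posterior are
$$
\mathcal L_t(\theta)=\prod_{u<t}f_\theta(\xi_u),\qquad \mu_t\propto\mu_0\mathcal L_t .
$$
A policy $\pi$ chooses $a_t$ as a function of $\xi_{<t}=(\xi_0,\dots,\xi_{t-1})$. Its total cost $X^\pi\in[0,T+1]$ is thus a function of $\xi_{<T}$, and its nested value is
$$
V^\pi=\operatorname{CVaR}^{\mu_0}_\alpha\mathbb E_{\xi_0\sim f_{\theta_0}}\cdots\operatorname{CVaR}^{\mu_{T-1}}_\alpha\mathbb E_{\xi_{T-1}\sim f_{\theta_{T-1}}}X^\pi .
$$
By backward induction, $V^*=\min_\pi V^\pi$ equals the optimal value $V_0^*(s_0,\mu_0)$ of [1].

When $\theta$ is known, the value functions are $W^\theta_T=\mathcal C_T$ and
$$
W_t^\theta(s)=\min_a\mathbb E_{f_\theta}\big[\mathcal C_t(s,a,\xi)+W^\theta_{t+1}(g_t(s,a,\xi))\big]. \tag{3}
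$$
We set
$$
H=1+\max_{\theta,t,s,s'}\big(W^\theta_t(s)-W^\theta_t(s')\big).
$$
Always $H\le T+2$. In a time-homogeneous problem with no terminal cost, $H-1$ is at most the largest diameter of the known-parameter MDPs, whatever the horizon.

### 3.3 Dual representation

Let $P$ be the Bayesian law of $\xi_{<T}$, with conditional distributions $p_t=f_{\mu_t}$. Call a law $Q$ *admissible* if its conditional distributions are $q_t=f_{\nu_t}$, where $\nu_t\le\kappa\mu_t$ may depend on $\xi_{<t}$. Applying (1) backward in time gives
$$
V^\pi=\max_{Q\text{ admissible}}\mathbb E_QX^\pi. \tag{4}
$$
The admissible set does not depend on the policy. We measure its size by
$$
D=\max_{Q\text{ admissible}}\mathrm{KL}(Q\|P).
$$
By the chain rule, $\mathrm{KL}(Q\|P)=\sum_{t<T}b_t$, where $b_t=\mathbb E_Q\mathrm{KL}(q_t\|p_t)\le\log\kappa$.

## 4 An Approximate Solution with a Gap Guarantee

We first revisit the approximation of [1]. We then study the posterior under admissible laws and derive our guarantees. The proofs are in Appendix B.

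### 4.1 The $\alpha$-function approximation

The approximation of [1] is $\widetilde V_0=\min_{u,a}\mathbb E_{\mu_0}\widetilde\alpha_0(s_0,a,\theta)$, where $\widetilde\alpha_T=\mathcal C_T$ and
$$
\widetilde\alpha_t(s,a,\theta)=u_t+\kappa\Big(\mathbb E_{f_\theta}\mathcal C_t(s,a,\xi)-u_t+\min_{a'}\mathbb E_{f_\theta}\widetilde\alpha_{t+1}(g_t(s,a,\xi),a',\theta)\Big)^+ .
$$
As printed, the inner minimum is taken separately for each $\theta$, so the next action can use the unknown parameter. The inequality $\widetilde V_0\ge V^*$ can then fail.

Take one state, $T=2$, and Bernoulli noise with $\theta$ uniform on $\{1/4,3/4\}$. Let the only cost be $\mathcal C_1=|a-\xi|$ with $a\in\{0,1\}$. Choosing $u_0=u_1=1/4$ gives $\widetilde V_0\le1/4$. But $P(\xi_1=\xi_0\mid\xi_0)=5/8$ and $P$ is admissible, so $V^*\ge3/8$ for every $\alpha$. We therefore take a different route.

### 4.2 Posterior concentration under admissible laws

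Divide time into epochs starting at stages $0,1,2,4,\dots$. Let $\hat\theta_t$ be a mode of the posterior at the start of the epoch containing $t$. Define
$$
\Lambda=2+8D+12\log(2m\kappa)\log_2T .
$$
The first proposition says that every choice open to the adversary stays close to this estimate.

**Proposition 4.1.** *For every admissible $Q$,*
$$
\mathbb E_Q\sum_{t<T}\ \max_{\nu\le\kappa\mu_t}\mathbb E_{\theta\sim\nu}h^2(\theta,\hat\theta_t)\le\Lambda .
$$

The trivial estimate $D\le T\log\kappa$ makes this bound useless. We improve it under any one of the following conditions.

- **(a)** $\alpha\le2/5$. The family and the prior are arbitrary.
- **(b)** For all $\theta,\theta'$ there is $\theta''$ with $\mu_0(\theta'')\ge e^{-\ell}$ and $(1-h^2(\theta,\theta'))f_{\theta''}\ge e^{-1/T}\sqrt{f_\theta f_{\theta'}}$.
- **(c)** $\mathrm{KL}(f_\theta\|f_{\theta'})\le\Gamma h^2(\theta,\theta')$ for all $\theta,\theta'$, where $\Gamma\ge2$.

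Condition (a) includes the level $\alpha=0.4$ at which [1] tests its approximation. Condition (b) holds for finely discretized exponential families. Condition (c) holds for every finite family with common support; by (2), $\Gamma$ is logarithmic in the largest likelihood ratio.

**Proposition 4.2.** *We have*
$$
D\le\begin{cases}
C\log(2m)\log T&\text{under (a)},\\
C\log(2\kappa)\,(\ell+\log(2m\kappa))\log T&\text{under (b)},\\
\exp\big(C\Gamma\min\{\kappa\log(2m),\ \log^4(2m\kappa)\}\big)&\text{under (c)}.
\end{cases}
$$

The last bound does not depend on the horizon, the prior, or the separation between the distributions $f_\theta$.

### 4.3 Approximate dynamic programming with re-estimation

> **Algorithm 1: Re-estimated dynamic programming for CVaR BR-MDPs.**
>
> **Input:** horizon $T$, initial state $s_0$, prior $\mu_0$.
>
> For $t=0,\dots,T-1$:
> 1. If $t\in\{0,1,2,4,\dots\}$, choose $\hat\theta\in\arg\max_\theta\mu_t(\theta)$ and solve (3) for $\hat\theta$.
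> 2. Take an action attaining $W_t^{\hat\theta}(s_t)$ in (3).
> 3. Observe $\xi_t$ and update the state and the posterior.

Denote this policy by $\hat\pi$. It uses $O(mT+|\mathcal S||\mathcal A||\Xi|\,T\log T)$ arithmetic operations in total.

**Theorem 4.3.** *For every BR-MDP as in Section 3.2,*
$$
V^*\le V^{\hat\pi}\le V^*+71\sqrt{HT\Lambda}.
$$
*Consequently,*
$$
V^{\hat\pi}-V^*\le\begin{cases}
C\sqrt{HT\log(2m)\log T}&\text{under (a)},\\
C\sqrt{HT\log(2\kappa)(\ell+\log(2m\kappa))\log T}&\text{under (b)},\\
\exp\big(C\Gamma\min\{\kappa\log(2m),\log^4(2m\kappa)\}\big)\sqrt{HT\log T}&\text{under (c)}.
\end{cases}
$$

No convexity of the costs or dynamics is needed. With the other parameters fixed, the gap per stage tends to zero whenever $H=o(T/\log T)$. Since the first two bounds are logarithmic in $m$, they extend to continuous parameters.

**Corollary 4.4.** *Let $\Theta=[0,1]^d$, and let each $\log f_\theta(\xi)$ be $L$-Lipschitz in $\theta$ for the maximum norm, with $L\ge1$. Partition $\Theta$ into $\lceil LT^3\rceil^d$ equal cubes, move the prior mass of each cube to its center, and run Algorithm 1. In the original BR-MDP:*

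1. *If $\alpha\le2/5$, the gap is at most $C\sqrt{HTd\log(LT)\log T}$ for every prior.*
2. *Suppose $\theta$ is the natural parameter of an exponential family and the prior has density at least $e^{-\ell_0}$. For every $\alpha<1$, the gap is at most*
$$
C\sqrt{HT\log(2\kappa)\,(\ell_0+d\log(LT)+\log\kappa)\log T}.
$$
*Here the mode may be replaced by the center of a cube containing a maximum likelihood estimate, so the cubes need not be enumerated.*

Part 2 covers conjugate priors restricted to a box. We next compute an upper bound on $V^*$, which gives Theorem 4.4 of [1] a quantitative replacement.

**Theorem 4.5.** *Let $\alpha\le2/5$. A randomized algorithm outputs a number $U$ such that, with probability at least $0.99$,*
$$
V^*\le V^{\hat\pi}\le U\le V^*+C\sqrt{HT\log(2m)\log T}.
$$
*It uses $\operatorname{poly}(|\mathcal S|,|\mathcal A|,m)\,(T|\Xi|)^{O(\log^2(2m)\log^4T)}$ arithmetic operations.*

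The proof of Theorem 4.3 compares policies under each admissible law separately. That theorem therefore also holds for any coherent risk measure whose dual densities are bounded by $\kappa$.

## 5 Computational Lower Bounds

In this section $\alpha$ is part of the input. Polynomial time means polynomial in $T$ and in the size of the model tables.

**Theorem 5.1.** *Consider BR-MDPs with one state, so that $H=1$.*

1. *Approximating $V^*$ within $T/3$ is NP-hard, even with one action.*
2. *Fix $c,\delta>0$. Suppose that, on all two-action instances satisfying (c), a polynomial-time algorithm computes the actions of a policy $\pi$ with*
$$
V^\pi-V^*\le\exp\big((\Gamma\log(2m\kappa))^c\big)\,T^{1/2-\delta}.
$$
*Then SAT has a bounded-error randomized algorithm running in time $\exp(\log^{O(1)}n)$.*

Part 1 shows that, unless P = NP, no efficiently computed bound on $V^*$ is accurate on all instances. Part 2 shows that the exponent of $T$ in case (c) of Theorem 4.3 cannot be lowered, even with a larger quasi-polynomial factor in front.

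## 6 Conclusion

We proved that re-solving an ordinary MDP logarithmically many times gives a square-root optimality gap for the nested CVaR objective. The proof rests on new bounds for the relative entropy of the laws in the dual representation. For $\alpha\le2/5$ we also computed an upper bound on the optimal value with the same accuracy.

The results have limitations. They are uninformative when $H$ is of order $T$. For $\alpha>2/5$ and arbitrary priors, we need common support, and the dependence on $m$ is polynomial for fixed $\alpha$ and $\Gamma$. We do not know whether it can be made logarithmic. The lower bounds use levels $\alpha$ tending to one, so they leave open a better exponent at a fixed level. We have not tested the algorithm numerically.

## A Nomenclature

- $m$, $\kappa$: number of parameters, and $1/(1-\alpha)$.
- $\mathcal L_t$, $\mu_t$, $\hat\theta_t$: likelihood, posterior, and the estimate used at stage $t$.
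- $P,p_t$ and $Q,q_t$: the Bayesian law and an admissible law, with their conditional distributions.
- $b_t$, $D$: expected one-stage relative entropy, and largest total relative entropy.
- $W^\theta_t$, $H$: known-parameter value functions, and one plus their largest span.
- $\Lambda$: the bound in Proposition 4.1.

Other symbols are local to the proof in which they appear.

## B Proof details

### B.1 Proof of Proposition 4.1

For $\lambda\in(0,1)$ put $d_\lambda(q,f)=\lambda^{-1}(1-\sum q^{1-\lambda}f^\lambda)$. This is nonnegative and convex in $f$, and $d_{1/2}=2h^2$.

**Lemma B.1.** *Let $Q$ be admissible, let $s<t$, and let $\nu\ll\mu_t$ depend on $\xi_{<t}$. Then*
$$
\mathbb E_Q\sum_{u=s}^{t-1}\mathbb E_{\theta\sim\nu}d_\lambda(q_u,f_\theta)\le\sum_{u=s}^{t-1}b_u+\frac{\log m}{\lambda}+\mathbb E_Q\mathbb E_{\theta\sim\nu}\log\frac1{\mu_t(\theta)} .
$$
*If $\nu\le c\mu_t$, the last term is at most $\log(cm)$.*

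*Proof.* Define
$$
Z=\sum_\theta\prod_{u=s}^{t-1}\Big(\frac{f_\theta(\xi_u)}{q_u(\xi_u)}\Big)^\lambda e^{\lambda d_\lambda(q_u,f_\theta)}.
$$
Each factor has conditional mean $(1-\lambda d_\lambda)e^{\lambda d_\lambda}\le1$. Thus $\mathbb E_Q\log Z\le\log m$. If $\mu_t(\theta)>0$, Bayes' rule gives
$$
\prod_{u=s}^{t-1}\frac{f_\theta(\xi_u)}{p_u(\xi_u)}=\frac{\mu_t(\theta)}{\mu_s(\theta)}\ge\mu_t(\theta).
$$
Bounding the $\theta$-term of $Z$ by $Z$, we get
$$
\sum_u d_\lambda(q_u,f_\theta)\le\frac{\log Z}\lambda+\sum_u\log\frac{q_u(\xi_u)}{p_u(\xi_u)}+\log\frac1{\mu_t(\theta)}.
$$
Average over $\nu$ and $Q$. The last claim follows from $1/\mu_t\le c/\nu$ and the entropy bound $\log m$. ∎

Let $t$ lie in the epoch starting at $\tau\ge2$. For every $u$,
$$
h^2(\theta,\hat\theta_t)\le d_{1/2}(q_u,f_\theta)+d_{1/2}(q_u,f_{\hat\theta_t}).
$$
Average over $u\in[\tau/2,\tau)$. Apply Lemma B.1 on $[\tau/2,t)$ to the maximizing $\nu$. Apply it on $[\tau/2,\tau)$ to the point mass at $\hat\theta_t$, using $\mu_\tau(\hat\theta_t)\ge1/m$. With $b_u=0$ for $u\ge T$, this gives
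$$
\mathbb E_Q\max_{\nu\le\kappa\mu_t}\mathbb E_\nu h^2(\theta,\hat\theta_t)\le\frac4\tau\Big(\sum_{\tau/2\le u<2\tau}b_u+3\log(m\kappa)\Big).
$$
The epoch has at most $\tau$ stages. There are at most $\log_2T$ such epochs, and each $b_u$ occurs for at most two of them. Stages $0$ and $1$ contribute at most $2$. ∎

### B.2 Proof of Proposition 4.2 under (a)

We show that $b_t$ is bounded by a fraction, strictly less than one, of its recent average, plus a small error. Since $\kappa\le5/3$, the measure $\nu'_t=(5\mu_t-3\nu_t)/2$ is a distribution with $\nu_t'\le\frac52\mu_t$. With $q'_t=f_{\nu'_t}$ we have $p_t=\frac35q_t+\frac25q_t'$.

*Step 1: $\mathrm{KL}(q_t\|p_t)\le\frac{23}{25}h^2(q_t,q'_t)$.* For $y\ge0$ let
$$
\varphi(y)=\tfrac25(y^2-1)-\log\big(\tfrac35+\tfrac25y^2\big).
$$
Then $\varphi(1)=0$ and $\varphi'(y)=(y-1)\frac{8y(y+1)}{15+10y^2}$. The fraction is at most $23/25$, because $6y^2-40y+69>0$. Hence $\varphi(y)\le\frac{23}{50}(y-1)^2$. Taking $y=\sqrt{q_t'/q_t}$ gives, pointwise,
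$$
q_t\log\frac{q_t}{p_t}-q_t+p_t\le\frac{23}{50}\big(\sqrt{q_t}-\sqrt{q'_t}\big)^2 .
$$
This also holds where $q_t=0$, since $2/5\le23/50$. Sum over $\Xi$.

*Step 2: for $\lambda=1/25$ and any distributions $r,q,q'$,*
$$
\tfrac12\big(d_\lambda(r,q)+d_\lambda(r,q')\big)\ge\tfrac{24}{25}h^2(q,q').
$$
Let $M=((q^\lambda+q'^\lambda)/2)^{1/\lambda}$. At a point where $q,q'>0$, write $q=Ge^z$ and $q'=Ge^{-z}$. If $U$ is the average of 25 independent fair signs, then $M=G\,\mathbb E\cosh(zU)$. Since $|U|\le1$, we have $\cosh(zU)-1\le U^2(\cosh z-1)$. Also $\mathbb EU^2=\lambda$. Therefore
$$
M\le\lambda\frac{q+q'}2+(1-\lambda)\sqrt{qq'},
$$
and this extends to zeros by continuity. The left side of the claim equals $\lambda^{-1}(1-\sum r^{1-\lambda}M^\lambda)$. By the weighted arithmetic–geometric mean inequality, it is at least $1-\sum M\ge(1-\lambda)h^2(q,q')$.

*Step 3.* Apply Lemma B.1 to $\nu_t$ and $\nu'_t$ and average. Convexity of $d_\lambda$ and the first two steps give, for all $s<t<T$,
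$$
(t-s)\,b_t\le\frac{23}{24}\sum_{u=s}^{t-1}b_u+C\log(2m).
$$
Let $K=\max_{t<T}(t+1)b_t$. For $t\ge49$ choose $t-s=\lfloor(t+1)/50\rfloor\ge(t+1)/100$. Every $u$ in the sum has $u+1\ge\frac{49}{50}(t+1)$, so
$$
(t+1)b_t\le\frac{23}{24}\cdot\frac{50}{49}K+C\log(2m).
$$
The coefficient of $K$ is less than one. For $t<49$ we have $(t+1)b_t\le49\log(5/3)$. Hence $K\le C\log(2m)$, and summing $b_t\le K/(t+1)$ finishes the proof. ∎

### B.3 Proof of Proposition 4.2 under (b)

Let $t\ge1$, let $\theta,\theta'$ have positive posterior mass, and write $h=h(\theta,\theta')$. Put $Z_t=\sum_\vartheta\mu_0(\vartheta)\mathcal L_t(\vartheta)$. Condition (b) and $\mathcal L_t\ge\mu_tZ_t$ give
$$
Z_t\ge e^{-\ell-1}(1-h^2)^{-t}\sqrt{\mathcal L_t(\theta)\mathcal L_t(\theta')}\ge e^{-\ell-1+th^2}\sqrt{\mu_t(\theta)\mu_t(\theta')}\,Z_t .
$$
Take logarithms and average over $\theta\sim\nu_t$ and $\theta'\sim\mu_t$. By convexity,
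$$
t\,h^2(q_t,p_t)\le\ell+1+\log(m\kappa).
$$
Now apply (2) with $q_t\le\kappa p_t$, sum over $t$, and add $b_0\le\log\kappa$. ∎

### B.4 Proof of Proposition 4.2 under (c)

Under (c) all $f_\theta$ have the same support, which we take to be $\Xi$. We show that, from any prior, there is a definite chance that the adversary never again has much room to act.

**Lemma B.2.** *Suppose that for every prior there are distributions $\rho_t$ on $\Theta$, depending on $\xi_{<t}$, with the following property. If $R$ has conditional distributions $f_{\rho_t}$ and*
$$
\Delta_t=\max_{\nu\le\kappa\mu_t}\mathbb E_{(\theta,\theta')\sim\nu\otimes\rho_t}h^2(\theta,\theta'),
$$
*then $R(\sum_{t<T}\Delta_t\le B)\ge1/2$. Then $D\le16\Gamma Be^{2\Gamma B}$.*

*Proof.* Let $\bar D\le T\log\kappa$ be the supremum of $D$ over all priors and all horizons $n\le T$. Fix a prior, a horizon $n$ and an admissible $Q$. Let $\zeta$ be the first $t<n$ with $\Delta_0+\dots+\Delta_t>B$, and let $\zeta=n$ if there is none. The event $\{\zeta=t\}$ is determined by $\xi_{<t}$.

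By joint convexity, $\mathrm{KL}(f_{\rho_t}\|q_t)\le\Gamma\Delta_t$. So the relative entropy of $R$ with respect to $Q$, on the stopped sequence $\xi_{<\zeta}$, is at most $\Gamma B$. Data processing gives
$$
\Gamma B\ge\tfrac12\log\frac1{Q(\zeta=n)}-\log2,
$$
that is, $Q(\zeta=n)\ge e^{-2\Gamma B}/4$.

By the triangle inequality, $\mathrm{KL}(q_t\|p_t)\le\Gamma\,\mathbb E_{\nu_t\otimes\mu_t}h^2\le4\Gamma\Delta_t$. From stage $\zeta$ on, $Q$ is conditionally admissible for the prior $\mu_\zeta$. Hence $\bar D\le4\Gamma B+(1-e^{-2\Gamma B}/4)\bar D$. ∎

It remains to achieve both $B=4\kappa\log(2m)$ and $B\le C\log^4(2m\kappa)$.

**First choice.** Take $\rho_t=\mu_t$, so that $R=P$. Then
$$
\Delta_t\le4\kappa\,\mathbb E_{\mu_t}h^2(f_\theta,p_t)\le2\kappa\,\mathbb E_{\mu_t}\mathrm{KL}(f_\theta\|p_t).
$$
The $P$-expectations of $\mathbb E_{\mu_t}\mathrm{KL}(f_\theta\|p_t)$ sum to the mutual information between $\theta$ and the data, which is at most $\log m$. Markov's inequality gives $B=4\kappa\log(2m)$.

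**Second choice.** We steer the data toward neighborhoods containing fewer and fewer parameters. Put
$$
J=\log_2(2m),\qquad K_1=4mJ,\qquad K=m\kappa K_1^2,\qquad c=\frac1{64J^3}.
$$
Let $\theta_0$ be a mode of $\mu_0$ and let $r_0=2$. Given $(\theta_i,r_i)$, consider the parameters $\theta$ with
$$
h(\theta,\theta_i)\le r_i/2\quad\text{and}\quad\mu_0(\theta)\ge\mu_0(\theta_i)/K.
$$
Choose one, $\theta'$, farthest from $\theta_i$, and call its distance $\delta_i$. If $\delta_i=0$, stop and set $I=i$. Otherwise set $r_{i+1}=\delta_i/3$. The closed balls of radius $r_{i+1}$ about $\theta_i$ and $\theta'$ are disjoint, and both lie in the ball of radius $r_i$ about $\theta_i$. Let $\theta_{i+1}$ be the center of the one with fewer parameters.

The number of parameters in the ball at least halves at each step. Therefore
$$
I+1\le J,\qquad\mu_0(\theta_i)\ge K^{-J},\qquad\delta_{i+1}\le\delta_i/6,\qquad h(\theta_l,\theta_i)\le\tfrac65\delta_l\quad(l<i).
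$$
Set $t_0=0$, $t_{i+1}=\lfloor c/\delta_i^2\rfloor$ for $i<I$, and $t_{I+1}=\infty$. In phase $i$, which consists of the stages $t_i\le t<t_{i+1}$, let $\rho_t$ be the point mass at $\theta_i$.

Up to the end of phase $i$, the squared Hellinger distance between $R$ and i.i.d. sampling from $f_{\theta_i}$ is at most $\sum_{l<i}t_{l+1}(\frac65\delta_l)^2\le2cJ$. Their total variation distance is thus at most $1/(4J)$.

Write $d_\theta=h^2(\theta,\theta_i)$. Under i.i.d. sampling from $f_{\theta_i}$, the process $e^{td_\theta}\sqrt{\mathcal L_t(\theta)/\mathcal L_t(\theta_i)}$ is a nonnegative supermartingale starting at one. By the maximal inequality, it exceeds $K_1$ for some $\theta$ and $t$ with probability at most $m/K_1=1/(4J)$.

Take a union bound over phases. With $R$-probability at least $1/2$, at every stage of every phase $i$, each $\nu\le\kappa\mu_t$ satisfies
$$
\nu(\theta)\le\kappa\frac{\mu_t(\theta)}{\mu_t(\theta_i)}\le\frac Km\,\frac{\mu_0(\theta)}{\mu_0(\theta_i)}\,e^{-2td_\theta}. \tag{5}
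$$
On this event we bound the sum of $\Delta_t=\max_\nu\sum_\theta\nu(\theta)d_\theta$ over phase $i$. We use $\sum_{t\ge0}de^{-td}\le2$ for $d\in[0,1]$. Put $L=1+(J+1)\log K$ and split the pairs $(t,\theta)$ into four classes.

1. If $d_\theta\le\delta_i^2$, the total contribution is at most $c$. It is zero when $i=I$.
2. If $\delta_i^2<d_\theta\le r_i^2/4$, then $\mu_0(\theta)<\mu_0(\theta_i)/K$ by the choice of $\delta_i$. By (5), the total contribution is at most $2$.
3. If $d_\theta>r_i^2/4$ and $(t+1)d_\theta>L$, then $e^{-td_\theta}\le K^{-J-1}$. By (5), $\nu(\theta)\le e^{-td_\theta}/m$, and the total contribution is at most $2$.
4. Otherwise $i\ge1$ and $\delta_{i-1}^2/36<d_\theta\le L/(t+1)$. These pairs contribute at most $L/(t+1)$ at stage $t$. They occur only when $c/\delta_{i-1}^2<t+1<36L/\delta_{i-1}^2$. Their total is at most $L(1+\log(36L/c))$.

So we may take $B=J\big(5+L+L\log(36L/c)\big)\le C\log^4(2m\kappa)$. ∎

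### B.5 Proof of Theorem 4.3

Fix an admissible $Q$ and any policy $\pi$. Within an epoch with estimate $\hat\theta$, define
$$
w_t=W_t^{\hat\theta}-\min_sW_t^{\hat\theta}(s)\in[0,H-1],\qquad\omega_t=\min_sW_t^{\hat\theta}(s)-\min_sW^{\hat\theta}_{t+1}(s)\ge0,
$$
$$
y_t(\xi)=\mathcal C_t(s_t,a_t,\xi)+w_{t+1}(g_t(s_t,a_t,\xi))\in[0,H].
$$
The quantities $\omega_t$ depend on the data but not on the policy. Let $e_t=\mathbb E_{q_t}y_t-\mathbb E_{f_{\hat\theta}}y_t$. By (3),
$$
\mathbb E_{q_t}y_t\ge w_t(s_t)+\omega_t+e_t,\qquad\text{with equality if }\pi=\hat\pi. \tag{6}
$$

Write $h_t=h(q_t,f_{\hat\theta})$. Multiply the identity $f-q=2\sqrt q(\sqrt f-\sqrt q)+(\sqrt f-\sqrt q)^2$ by $y_t-\mathbb E_{q_t}y_t$, sum, and use Cauchy–Schwarz. This gives
$$
|e_t|\le h_t\sqrt{8\operatorname{Var}_{q_t}y_t}+2Hh_t^2. \tag{7}
$$
By (6) and $y_t\ge0$, we have $(\mathbb E_{q_t}y_t)^2\ge w_t(s_t)^2-2H|e_t|$. Also $y_t^2\le w_{t+1}(s_{t+1})^2+2H$. Hence
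$$
\operatorname{Var}_{q_t}y_t\le2H+2H|e_t|+\mathbb E_{q_t}w_{t+1}(s_{t+1})^2-w_t(s_t)^2 .
$$
In expectation, the last two terms telescope within each epoch, and there are at most $\Lambda$ epochs. With $\mathcal E=\mathbb E_Q\sum_t|e_t|$, we obtain
$$
\mathbb E_Q\sum_t\operatorname{Var}_{q_t}y_t\le2HT+2H\mathcal E+H^2\Lambda.
$$
Proposition 4.1 and convexity give $\mathbb E_Q\sum_th_t^2\le\Lambda$. So (7) and Cauchy–Schwarz yield
$$
\mathcal E\le4\sqrt{HT\Lambda}+4\sqrt{H\Lambda\mathcal E}+5H\Lambda .
$$
Since $4\sqrt{H\Lambda\mathcal E}\le\mathcal E/2+8H\Lambda$, every policy satisfies $\mathcal E\le\bar{\mathcal E}:=8\sqrt{HT\Lambda}+26H\Lambda$.

Summing (6) and telescoping again gives
$$
\mathbb E_QX^\pi\ge\mathbb E_Q\sum_t\omega_t-\bar{\mathcal E}-H\Lambda,\qquad\mathbb E_QX^{\hat\pi}\le\mathbb E_Q\sum_t\omega_t+\bar{\mathcal E}+H\Lambda+1 .
$$
Take $\pi$ optimal and $Q$ attaining (4) for $\hat\pi$. Then $V^{\hat\pi}-V^*\le16\sqrt{HT\Lambda}+55H\Lambda$. This proves the first claim if $H\Lambda\le T$. Otherwise the trivial bound $T+1$ suffices. The remaining claims follow from Proposition 4.2. ∎

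### B.6 Proof of Corollary 4.4

Put $\eta=T^{-3}$. On each cube, $f_\theta$ is within a factor $e^{\pm\eta}$ of its value at the center. So at every history, the posterior masses of the cubes are within a factor $e^{\pm2T\eta}$ of the posterior in the finite model.

Let $y:\Xi\to[0,T+1]$. Moving $\theta$ to the center of its cube changes $\mathbb E_{f_\theta}y$ by $O(T\eta)$. At a minimizer $u\ge0$ in (1), the term $\kappa\mathbb E(Z-u)^+$ is at most $T+1$. Changing the cube masses therefore changes CVaR by $O(T^2\eta)$. The one-stage maps are nonexpansive in the maximum norm, so the value of each policy differs between the two models by $O(T^3\eta)=O(1)$. Part 1 follows from Theorem 4.3 under (a).

In an exponential family, $\sqrt{f_\theta f_{\theta'}}=(1-h^2(\theta,\theta'))f_{(\theta+\theta')/2}$. The center of a cube containing the midpoint verifies (b) with $\ell=\ell_0+\log m$. Finally, the center of a cube containing a maximum likelihood estimate has posterior mass at least $e^{-\ell_0-1}/m$. Using it in Appendix B.1 adds only $O((\ell_0+1)\log T)$ to $\Lambda$. ∎

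### B.7 Proof of Theorem 4.5

We estimate $V^{\hat\pi}$ within a constant.

**Truncation.** Put $\beta_t=8\kappa^2\mathbb E_{\mu_t}h^2(f_\theta,p_t)\le23$. If $\nu\le\kappa\mu_t$, then $f_\nu\le\kappa p_t$, and
$$
\chi^2(f_\nu\|p_t)\le8\kappa h^2(f_\nu,p_t)\le\beta_t .
$$
Moreover, $\beta_t\le32\kappa^2\mathbb E_{\mu_t}h^2(\theta,\hat\theta_t)$. By Propositions 4.1 and 4.2, $\mathbb E_Q\sum_t\beta_t\le\Lambda':=C\log(2m)\log T$ for all priors, all horizons up to $T$, and all admissible $Q$.

From any stopping time, the remaining sum therefore exceeds $2\Lambda'$ with conditional probability at most $1/2$. Iterating gives $Q(\sum_t\beta_t>j(2\Lambda'+23))\le2^{-j}$. Choose $B=O(\log(2m)\log^2T)$ so that $Q(\sum_t\beta_t>B)\le1/(T+1)$ for all $Q$.

Call stage $t$ *active* if $\beta_0+\dots+\beta_t\le B$. Restrict (4) to laws with $\nu_t=\mu_t$ at inactive stages. The resulting value $Y_0$ of $\hat\pi$ satisfies $V^{\hat\pi}-1\le Y_0\le V^{\hat\pi}$. It solves
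$$
Y_T=X^{\hat\pi},\qquad Y_t=\mathbb E_{p_t}Y_{t+1}+G_t(Y_{t+1}),
$$
where $G_t(y)=\operatorname{CVaR}^{\mu_t}_\alpha(\mathbb E_{f_\theta}y)-\mathbb E_{p_t}y$ at active stages and $G_t=0$ otherwise. Reset $\beta_t$ to zero at inactive stages. Then $\sum_t\beta_t\le B$ on every path, and
$$
|G_t(y)-G_t(y')|^2\le\beta_t\operatorname{Var}_{p_t}(y-y').
$$

**Iteration.** Let $Y^0=0$ and
$$
Y_t^{j+1}=\mathbb E_P\Big[X^{\hat\pi}+\sum_{u=t}^{T-1}G_u(Y^j_{u+1})\ \Big|\ \xi_{<t}\Big].
$$
Write $\delta^j=Y^j-Y$ and $v_t^j=\operatorname{Var}_{p_t}\delta^j_{t+1}$. Cauchy–Schwarz gives
$$
(\delta_t^{j+1})^2\le(1+2\beta_t)\big(\mathbb E_{p_t}(\delta^{j+1}_{t+1})^2-v_t^{j+1}+\tfrac12v_t^j\big).
$$
Multiply by $\Pi_t=\prod_{u<t}(1+2\beta_u)\le e^{2B}$, take expectations, and sum, using $\delta_T^{j+1}=0$. With $N_j=\mathbb E_P\sum_t\Pi_{t+1}v_t^j$, we obtain
$$
(\delta_0^{j+1})^2+N_{j+1}\le N_j/2.
$$
Since $N_0\le T(T+1)^2e^{2B}$, some $k=O(B+\log T)$ gives $|Y_0^k-Y_0|\le1$.

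**Simulation.** Each $G_t$ is 2-Lipschitz in the maximum norm, so $|Y^j|\le(3T)^j$. To estimate $Y^{j+1}$ at a history, draw $n$ continuations from $P$ and average the expression in its definition. Estimate recursively the at most $T|\Xi|$ values of $Y^j$ needed on each continuation. There are $O((nT|\Xi|)^k)$ calls.

By Hoeffding's inequality and a union bound, we can take $n=(T|\Xi|)^{O(k)}$ so that the following holds with probability $0.99$: at every call, the average formed with the exact $Y^j$ is within $(3T)^{-k}$ of its mean. The errors then obey $\epsilon_{j+1}\le2T\epsilon_j+(3T)^{-k}$ with $\epsilon_0=0$, so $\epsilon_k\le1$.

Let $U$ be the estimate of $Y_0^k$ plus $3$. Then $V^{\hat\pi}\le U\le V^{\hat\pi}+5$, and Theorem 4.3 completes the proof. ∎

### B.8 Proof of Theorem 5.1

**Construction.** Take a CNF formula with $N$ variables and $N'\ge1$ clauses. Let $M\ge2N+N'+3$ be a sufficiently large perfect square of polynomial size. All asymptotics below are in $M$, uniformly in $T\ge M^2$. Set
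$$
\kappa=M^{10},\qquad\epsilon=M^{-4},\qquad\eta=M^{-25},\qquad r=M^2/T,\qquad\gamma=1/(M\sqrt T).
$$
The *symbols* are the literals $(j,b)$, for $j\le N$ and $b\in\{0,1\}$, together with $o,y,z$. Each parameter has a distribution on symbols. Its *minor* symbols have probability $\epsilon$ each. Apart from one *main* symbol, all others are *forbidden* and have probability $\eta$ each. The main symbol has the remaining probability, which is at least $1-M^{-3}$.

| Parameter | Main | Minor | Unnormalized prior | $v_\theta$ |
|---|---|---|---|---|
| null | $o$ | none | $1$ | $0$ |
| chooser $(j,b)$ | $(j,b)$ | literals of index below $j$ | $1$ | $-1$ |
| one per clause | $y$ | literals not in the clause | $M^8$ | $-1$ |
| goal | $z$ | all literals | $M^{-5}$ | $+1$ |

An observation is a pair $(e_t,\sigma_t)$, independent given $\theta$. With probability $r$ an *event* occurs and $e_t$ is drawn from the symbol distribution; otherwise $e_t$ is blank. The coin $\sigma_t$ is Bernoulli with mean $1/2+\gamma v_\theta$. We have $m\le M$, and (2) gives $\Gamma=O(\log M)$.

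Realize an admissible $Q$ by drawing $\theta_t\sim\nu_t$ and then $\xi_t\sim f_{\theta_t}$. Define
$$
F(Q)=\frac1T\,\mathbb E_Q\sum_{t<T}v_{\theta_t},\qquad F^*=\max_QF(Q),\qquad w(Q)=Q(\text{the first symbol is }o).
$$

**The coins barely affect the posterior.** Let $\tilde\mu_t$ be the posterior based on $e_{<t}$ alone. The log-likelihood ratio of bias $\gamma v$ against a fair coin is $2\gamma v\sum_{u<t}(2\sigma_u-1)+O(\gamma^2T)$. Each summand has conditional mean at most $2\gamma$ in absolute value. By Kolmogorov's inequality, all partial sums are at most $2\gamma T+\sqrt{MT}$ in absolute value, with probability at least $1-1/M$. Hence, with this probability,
$$
\tfrac12\tilde\mu_t\le\mu_t\le2\tilde\mu_t\quad\text{for all }t. \tag{8}
$$

**What any adversary can do.** Call $\theta_t$ *improper* if it forbids the most recent symbol. Condition on that symbol having arrived at stage $u$, and on the history before $u$. Let $\bar g$ be the symbol distribution averaged over $\tilde\mu_u$. While (8) holds, symbol $x$ arrives with probability at most $2\kappa\bar g(x)$. Afterward, $\nu_t$ gives mass at most $2\kappa\eta/\bar g(x)$ to the parameters forbidding $x$. So the probability that $\theta_t$ is improper and (8) has held up to $t$ is at most $4\kappa^2\eta M=4M^{-4}$.

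The expected number of events is $M^2$. Thus, with probability $1-O(1/M)$, every event produces the main symbol of a proper parameter. In that case:

- If the first symbol is $o$, every later proper parameter is null. Otherwise none is.
- A literal can be followed only by itself, by a literal of larger index, or by $y$ or $z$. No literal follows $o,y$ or $z$. So the emitted literals are consistent.

Suppose the formula is unsatisfiable. As long as the emitted literals are consistent, some clause contains none of them. Until $z$ appears, the symbols are at least as likely under that clause as under the goal. Then $\tilde\mu_t(\text{goal})\le M^{-13}$, and $\nu_t(\text{goal})\le2M^{-3}$ under (8). Consequently $z$ appears with probability $O(1/M)$, and the expected fraction of stages using the goal is $O(1/M)$.

The expected fraction of stages up to the first event is at most $M^{-2}$. We conclude that
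$$
F(Q)\le1-w(Q)+O(1/M)\ \text{ always},\qquad F(Q)\le w(Q)-1+O(1/M)\ \text{ if unsatisfiable}. \tag{9}
$$

**Two particular adversaries.** Each uses the point masses described below when they are admissible, and uses $\mu_t$ otherwise. Under (8), a point mass at $\theta$ is admissible if $\tilde\mu_t(\theta)\ge1/(2M^9)$. While the prescription is followed, a symbol other than the main one appears with total probability at most $1/M$.

The first adversary always chooses null. Its mass starts at no less than $M^{-9}$ and increases with each $o$. Thus $F^*\ge-O(1/M)$.

If $(b_1,\dots,b_N)$ satisfies the formula, the second adversary chooses $(i+1,b_{i+1})$ after $i<N$ events, and the goal thereafter. After the first $i$ intended literals, chooser $(i,b_i)$ has symbol likelihood at most $\epsilon^{i-1}$. Every other parameter has symbol likelihood at most $\epsilon^i$, since $\eta\le\epsilon^2$. The next chooser has exactly $\epsilon^i$, so its mass is at least $1/(2M^9)$.

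After $N$ literals, each clause has met a forbidden symbol, and its unnormalized mass is at most $M^8\eta\epsilon^{N-1}\le\epsilon^N$. The goal then has mass at least $M^{-5}/(M^4+M)\ge1/(2M^9)$, and this increases with each $z$. The first $N$ events take at most $T/M$ stages in expectation. So the goal is used in an expected fraction $1-O(1/M)$ of stages, and $F^*\ge1-O(1/M)$.

**Part 1.** Take $T=M^2$ and the cost $\mathbf 1\{e_t=z\}$. Its conditional mean is $\mathbf 1\{\theta_t=\text{goal}\}+O(M^{-3})$. Hence $V^*/T$ is $1-O(1/M)$ for satisfiable formulas and $O(1/M)$ otherwise.

**Part 2.** Let $T$ be a perfect square divisible by $M^3$, and put $T_1=TM^{-5/2}$. For $a\in\{0,1\}$ use the costs
$$
\mathcal C_t=\tfrac13\Big(1+\sigma_t+\mathbf 1\{t<T_1\}\,a\big(\sigma_t-\tfrac12+\tfrac\gamma2\big)\Big)\in[0,1],\qquad\mathcal C_T=0.
$$
Then
$$
\mathbb E_QX^\pi=\frac T2+\frac\gamma3\big(TF(Q)+T_1G(\pi,Q)\big),\qquad G(\pi,Q)=\frac1{T_1}\mathbb E_Q\sum_{t<T_1}a_t\big(v_{\theta_t}+\tfrac12\big).
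$$
Call $Q$ *nearly maximal* if $F(Q)\ge F^*-3T_1/T$. Since $|G|\le3/2$, every maximizer in (4) is nearly maximal.

Call $\theta_t$ *wrong* if it is null in the satisfiable case, or not null in the unsatisfiable case. For nearly maximal $Q$, (9) gives $w(Q)=O(1/M)$ in the first case and $1-w(Q)=O(1/M)$ in the second. In either case,
$$
\frac r2\sum_{t<T_1}Q(\theta_t\text{ is wrong and no event precedes }t)=O(1/M).
$$
The probability of any event before $T_1$ is at most $rT_1=M^{-1/2}$. So the expected fraction of wrong stages before $T_1$ is $O(M^{-1/2})$. Before the first event, the goal is chosen at any given stage with probability $O(1/M)$.

Let $Q_0$ be the law of $T_1$ blanks and independent fair coins, and put $\bar a(\pi)=T_1^{-1}\mathbb E_{Q_0}\sum_{t<T_1}a_t$. On these stages, $\mathrm{KL}(Q_0\|Q)=O(T_1(r+\gamma^2))=o(1)$. By Pinsker's inequality, uniformly over policies and nearly maximal laws,
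$$
G(\pi,Q)=\mp\tfrac12\bar a(\pi)+o(1),
$$
with the minus sign in the satisfiable case. Apply this to a maximizer in (4) for an upper bound, and to a maximizer of $F$ for a lower bound. This gives
$$
V^\pi=\frac T2+\frac{\gamma T}3F^*+\frac{\gamma T_1}6\big(\mp\bar a(\pi)+o(1)\big).
$$

Suppose $V^\pi-V^*\le\gamma T_1/24=M^{-7/2}\sqrt T/24$. Comparing with the two constant policies gives $\bar a(\pi)\ge3/4-o(1)$ if the formula is satisfiable, and $\bar a(\pi)\le1/4+o(1)$ otherwise. Running $\pi$ on a sample from $Q_0$ and returning its action at a uniformly random stage $t<T_1$ therefore decides satisfiability with bounded error.

Finally, $\Gamma\log(2m\kappa)=O(\log^2M)$. The assumed guarantee is thus below $M^{-7/2}\sqrt T/24$ for a suitable $T=\exp(\log^{O(1)}M)$. The whole procedure takes time polynomial in $T$, which proves the theorem. ∎
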